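# Sharp Minimax Regret for Online Learning with Best-Action Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-action query tells an online learner, before it acts, which action has the smallest loss in the current round. Russo et al. showed that $k$ such queries reduce the regret over $T$ rounds and $n$ actions to $\min\{\sqrt{T\ln n},\,T\ln n/k\}$. We determine the minimax regret with its leading constant. With full feedback it is at most
$$\tfrac12\Big(\sqrt{k^2+2T\ln n}-k\Big),$$
and this is exact to first order when $n\to\infty$ and $k,\ln n=o(T)$. The result follows from one variational formula, which also covers label efficient feedback and noisy oracles. The formula is an upper bound for all parameter values. It is tight within a factor $1+o(1)$ as $n\to\infty$, uniformly in the other parameters. With three or more actions, any constant noise level restores $\sqrt T$ regret. With two actions and a perfect oracle, the sharp value is $T/(8k)$ for $\sqrt T\ll k\ll T$. Finally, we characterize the feedback graphs on which the rate $T/k$ is attainable up to logarithmic factors, and show that every graph has one of five rates.

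## 1 Introduction

In prediction with expert advice, a learner picks one of $n$ actions in each of $T$ rounds and is compared with the best fixed action. The cost of this task is known precisely: for many actions and a long horizon, the minimax regret is $(1+o(1))\sqrt{(T/2)\ln n}$ [7].

Russo et al. [14] let the learner consult an oracle in $k$ rounds of its choice. The oracle, which may stand for a scarce human reviewer, names the best action of the round in advance. They proved an upper bound of $\min\{\sqrt{T\ln n},T\ln n/k\}$ and a two-action lower bound of the same order in $T$ and $k$. They proved analogous results when losses are seen only in queried rounds. They left open the cases of a noisy oracle and of other forms of feedback, including feedback graphs.

Later work has treated pairwise comparisons [10] and bandit feedback [3], in both cases up to constant or logarithmic factors. We find the counterpart of $\sqrt{(T/2)\ln n}$ for every query budget, and we answer the questions on noisy best-action oracles and feedback graphs.

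### 1.1 Our Model

Let $n\ge2$ and $0\le k\le m\le T$, with $m\ge1$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^n$. Let $i_t^*$ be the minimizer of $\ell_t$ with the smallest index.

At the start of a round, the learner decides whether to *observe* it and whether to *query* it. It may observe at most $m$ rounds and query at most $k$, and every queried round is observed. A query returns an action $J_t$. Independently across rounds, $J_t$ equals $i_t^*$ with probability $1-\varepsilon$ and each other action with probability $\varepsilon/(n-1)$. The noise level $\varepsilon\in[0,1-1/n]$ is known. The learner then plays any action $i_t$. It sees $\ell_t$ if the round is observed, and sees nothing otherwise.

The minimax regret is
$$R^*=\inf_{\text{learner}}\ \sup_{\ell}\ \Big\{\mathbb E\sum_t\ell_t(i_t)-\min_i\sum_t\ell_t(i)\Big\}.$$
The *full feedback* and *label efficient* models of [14] are the cases $m=T$ and $m=k$, with $\varepsilon=0$. Their proposed oracle of accuracy $1/n+\delta$ corresponds to $\varepsilon=1-1/n-\delta$.

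We write $z_t(i)=\ell_t(i)-\ell_t(i_t^*)\in[0,1]$. Measuring losses by $z_t$ does not change the regret. Let $\mathrm{kl}(x,y)$ be the relative entropy of $\mathrm{Ber}(x)$ with respect to $\mathrm{Ber}(y)$, and set
$$c=\frac{\ln n}{m},\qquad K=\{(x,y)\in[0,1]^2:\mathrm{kl}(x,y)\le c\},\qquad f(y)=(T-k)y+k\min\{y,\varepsilon\}.$$
The set $K$ is compact and convex. Our results are stated in terms of
$$V=\max_{(x,y)\in K}\{f(y)-Tx\}.$$

### 1.2 Our Results

**The minimax value.** Our main result (Theorems 3.3 and 4.4) is that, uniformly in $T,k,m,\varepsilon$,
$$\Big(1-O\Big(\frac{\ln\ln n}{\sqrt{\ln n}}\Big)\Big)V\ \le\ R^*\ \le\ V.$$
Moreover, $R^*=\Theta(V)$ with absolute constants whenever $n\ge3$ or $\varepsilon=0$. Proposition 3.5 evaluates $V$. Below, *sharp* means exact to first order when $n\to\infty$, $\ln n=o(m)$ and $k=o(T)$.

**Full and label efficient feedback.** With a perfect oracle we obtain the following.

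- With full feedback, $R^*\le\frac12(\sqrt{k^2+2T\ln n}-k)$, and this is sharp. The bound is at most $T\ln n/(2k)$, half of the fast rate in [14].
- With label efficient feedback, $R^*\le\frac12(\sqrt{k^2+2T^2\ln n/k}-k)$, and this is sharp. It improves the bound of [14] by a factor of at least $4$ and removes their assumption $k\ge\sqrt{(T\ln T)/2}-1$.
- With two actions and full feedback, $R^*=(1+o(1))T/(8k)$ for $\sqrt T\ll k\ll T$ (Theorem 4.5). The bounds in [14] place this constant between $1/(320e^2)$ and $\ln2$.

**Noisy oracles.** Whenever $n\ge3$ or $\varepsilon=0$,
$$R^*=\Theta\Big((T-k)\min\Big\{1,\sqrt c,\frac{Tc}{k}\Big\}+T\min\{\varepsilon,\sqrt{\varepsilon c}\}\Big).\tag{1}$$
Thus, for $n\ge3$, constant noise forces regret $\Omega(\sqrt T)$ even if every round is queried. If $\varepsilon\ge1/2$, queries do not change the sharp value. The factor $T-k$ also corrects the lower bounds of [14] near $k=T$, where the noiseless regret vanishes.

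**Feedback graphs.** Up to a logarithmic factor, the rate $T/k$ is attainable exactly when, in every pair of actions, one of the two reveals both losses. More generally, queries split the three classes of graphs in [1] into five (Theorem 5.1). One of these classes has the rate $\min\{T^{2/3},T/\sqrt k\}$.

### 1.3 Technical Challenges

A hard observation budget creates a difficulty for the upper bound. Independent sampling can exceed the budget, while sampling without replacement correlates the current decision with the weights of Hedge. We remove this correlation exactly by discarding one random sample in unobserved rounds.

For the lower bound, we hide one action of mean loss $x$ among many of mean loss $y$. A learner that cannot find it pays about $f(y)$, against a benchmark of $Tx$. These two quantities can nearly cancel, so even a small probability of finding the action could matter. A scaling property of $\mathrm{kl}$ shows that finding it is worth at most $3V$. To handle noise, we add decoy actions that make the oracle's answer independent of the hidden action.

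On a feedback graph, queries offset the estimation error only if that error is small whenever the losses are close. This depends on whether two losses can be seen in the same round, a property that does not affect the rate without queries.

## 2 Related Work

**Best-action queries.** Uniformly placed queries, combined with Hedge on the losses $z_t$, are due to Russo et al. [14], and Algorithm 1 builds on their scheme. Bacchiocchi et al. [3] prove an $\Omega(\sqrt{T-k})$ bandit lower bound, using correlated arms for which queries are uninformative. Section 5.2 applies that idea to a variant of the four-point instance of [14].

**Comparisons and hints.** Bhaskara et al. study sublinear hint budgets [5], and probes that are available in every round and sometimes wrong [6]. Di Gregorio et al. [10] show that $k$ pairwise probes, each flipped with probability $\varepsilon$, give regret of order $\min\{\sqrt{T\ln n},T\ln n/(k|1-2\varepsilon|)\}$. They show that this order is tight, including in $n$. For two actions their probe is essentially our oracle, and (1) shows that its robustness to noise ends at three actions. Paying for a variance term with the gain from probing appears in [10] and, for observed loss differences, in Guan [12]. We use this principle in Section 5.1.

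**Experts and partial feedback.** Lemma 3.1 is a form of the classical analysis of Hedge [11]. Independent random experts give sharp lower bounds in [7, 15], and a hidden good expert is used for label efficient prediction in [8]. Lemma 4.2 follows Arimoto's strong converse [2]. Theorem 4.5 adapts the random walk view of two experts that goes back to Cover [9]. Alon et al. [1] classify feedback graphs without queries. Estimating pairwise loss differences is standard in partial monitoring [4].

## 3 Hedge with Queries and Limited Observations

Hedge with rate $\eta>0$ plays action $i$ with probability proportional to $e^{-\eta L(i)}$, where $L(i)$ is its cumulative loss so far. We express its guarantee through the convex function
$$g_\eta(x,y)=-\eta x-\ln(1-y+ye^{-\eta}).$$

**Lemma 3.1.** *Run Hedge on $m$ vectors in $[0,1]^n$. Let $\bar y$ be its average expected loss and $\bar x$ the average loss of any fixed action. Then $g_\eta(\bar x,\bar y)\le c$.*

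*Proof.* We have $e^{-\eta z}\le1-z+ze^{-\eta}$ on $[0,1]$. So a step with expected loss $y$ multiplies the total weight by at most $1-y+ye^{-\eta}$. By the AM–GM inequality, $e^{-\eta m\bar x}\le n(1-\bar y+\bar ye^{-\eta})^m$. Take logarithms. ∎

For real $\kappa\in[0,T]$, let $W(\kappa)=\max_K\{(T-\kappa)y-Tx\}$. Since $f(y)=\min_{0\le\kappa\le k}\{(T-\kappa)y+\varepsilon\kappa\}$, the minimax theorem gives
$$V=\min_{0\le\kappa\le k}\{W(\kappa)+\varepsilon\kappa\}.\tag{2}$$

**Lemma 3.2.** *For each $\kappa\in[0,T]$ there is $\eta>0$ such that every $(x,y)\in[0,1]^2$ with $g_\eta(x,y)\le c$ satisfies $(T-\kappa)y-Tx\le W(\kappa)$.*

*Proof.* If $\kappa=T$, then $W(\kappa)=0$ and any $\eta$ works. Otherwise, let $(x_0,y_0)$ attain $W(\kappa)$. Since $(0,1-e^{-c})\in K$, the value is positive. Hence $x_0<y_0$, and finiteness of $\mathrm{kl}(x_0,y_0)$ gives $y_0<1$.

We also have $x_0>0$. Indeed, for fixed $C>T/(T-\kappa)$ and $h\downarrow0$,
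$$\mathrm{kl}(h,y_0+Ch)=\mathrm{kl}(0,y_0)+h\ln h+O(h).$$
If $x_0$ were zero, $(h,y_0+Ch)$ would be a better feasible point.

The maximizer therefore lies in the open square. By the Lagrange condition, $\mathrm{kl}(x_0,y_0)=c$ and $\nabla\mathrm{kl}(x_0,y_0)$ is a positive multiple of $(-T,T-\kappa)$. Set
$$\eta=\ln\frac{y_0(1-x_0)}{x_0(1-y_0)},\qquad\text{so that}\qquad 1-y_0+y_0e^{-\eta}=\frac{1-y_0}{1-x_0}.$$
At $(x_0,y_0)$, both $g_\eta$ and $\mathrm{kl}$ have value $c$ and gradient $\big(-\eta,\frac{y_0-x_0}{y_0(1-y_0)}\big)$. By convexity of $g_\eta$, the inequality $g_\eta(x,y)\le c$ implies $(T-\kappa)(y-y_0)-T(x-x_0)\le0$. ∎

### 3.1 All Budgets: A Regret Bound of $V$

**Theorem 3.3.** *For all $n,T,k,m,\varepsilon$, Algorithm 1 has regret at most $V$.*

> **Algorithm 1: Leave-One-Out Hedge with Queries**
>
> 1. Let $\kappa$ attain (2), and take $\eta$ from Lemma 3.2.
> 2. Draw a uniform $m$-subset $F\subseteq[T]$, a uniform $k$-subset $Q\subseteq F$, and a uniform element $\sigma\in F$.
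> 3. For $t=1,\dots,T$:
>    - Let $S_t=F\setminus\{t\}$ if $t\in F$, and $S_t=F\setminus\{\sigma\}$ otherwise.
>    - Let $p_t(i)\propto\exp\big(-\eta\sum_{s\in S_t,\,s<t}z_s(i)\big)$.
>    - If $t\in Q$, query the oracle and play $J_t$ with probability $\kappa/k$. In every other case, draw the action from $p_t$.
>    - If $t\in F$, observe $\ell_t$.

**Observation 3.4.** *The set $S_t$ is independent of which of the events $t\in Q$, $t\in F\setminus Q$ and $t\notin F$ occurs.*

Indeed, given any of these events, $S_t$ has $m-1$ elements and its law is invariant under permutations of $[T]\setminus\{t\}$. It is therefore a uniform $(m-1)$-subset of $[T]\setminus\{t\}$ in each case.

*Proof of Theorem 3.3.* Fix an action $i$, and put
$$x=\frac1T\sum_tz_t(i),\qquad y_t=\mathbb E\langle p_t,z_t\rangle,\qquad y=\frac1T\sum_ty_t.$$
In each round, the algorithm follows the oracle with probability $\kappa/T$, and $\mathbb Ez_t(J_t)\le\varepsilon$. By Observation 3.4, its regret against $i$ is at most $(T-\kappa)y+\varepsilon\kappa-Tx$.

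The distributions $(p_t)_{t\in F}$ are exactly those of Hedge run on $(z_t)_{t\in F}$. So Lemma 3.1 applies to
$$\bar x=\frac1m\sum_{t\in F}z_t(i),\qquad\bar y=\frac1m\sum_{t\in F}\langle p_t,z_t\rangle.$$
We have $\mathbb E\bar x=x$, and Observation 3.4 gives $\mathbb E\bar y=y$. Jensen's inequality yields $g_\eta(x,y)\le c$. By Lemma 3.2, the regret is at most $W(\kappa)+\varepsilon\kappa=V$. ∎

The proof uses only the probability of an oracle error, so it holds however the wrong answers are distributed.

### 3.2 Explicit Forms of the Bound

Let $G(\kappa)=\frac12(\sqrt{\kappa^2+2T^2c}-\kappa)$ and $U=\min_{0\le\kappa\le k}\{G(\kappa)+\varepsilon\kappa\}$. The function $G$ is convex, and differentiation gives
$$U=\begin{cases}G(k)+\varepsilon k&\text{if }\varepsilon<\frac12\text{ and }k\le k_\varepsilon,\\[2pt] T\sqrt{2\varepsilon(1-\varepsilon)c}&\text{if }\varepsilon<\frac12\text{ and }k>k_\varepsilon,\\[2pt] T\sqrt{c/2}&\text{if }\varepsilon\ge\frac12,\end{cases}\qquad k_\varepsilon=\frac{(1-2\varepsilon)T\sqrt c}{\sqrt{2\varepsilon(1-\varepsilon)}},$$
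where $k_0=\infty$.

**Proposition 3.5.** *We have $V\le U$. If $c<1/2$, then $V\ge(1-k/T)^2(1-\sqrt{2c})\,U$. For all parameters, $V$ has the order displayed in (1).*

*Proof.* It suffices to consider points with $\Delta=y-x\ge0$. We use two identities:
$$\mathrm{kl}(x,x+\Delta)=\int_0^\Delta\frac{s\,ds}{(x+s)(1-x-s)},\tag{3}$$
$$\max_{0\le u\le1/2}\big\{a\sqrt{u(1-u)}-\kappa u\big\}=\tfrac12\big(\sqrt{a^2+\kappa^2}-\kappa\big)\qquad(a,\kappa\ge0).\tag{4}$$
The first follows by differentiating in $\Delta$, and the second by writing $u=(1-\cos\varphi)/2$.

*Comparison with $U$.* Let $(x,y)\in K$ and $u=\min\{y,1/2\}$. By (3),
$$\Delta^2\le2c\,u(1-u).\tag{5}$$
The objective defining $W(\kappa)$ equals $T\Delta-\kappa y\le T\Delta-\kappa u$. So (4) gives $W(\kappa)\le G(\kappa)$.

Conversely, for $c<1/2$ and $0<x\le1/2$, take
$$\Delta=\sqrt{2c(1-\sqrt{2c})\,x(1-x)}\le\sqrt{c/2}.$$
Then $1-x-\Delta\ge(1-x)(1-\sqrt{2c})$, so (3) gives $(x,x+\Delta)\in K$. The objective equals $(T-\kappa)\Delta-\kappa x$. By (4) and the concavity of $v\mapsto\sqrt{\kappa^2+v}-\kappa$,
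$$W(\kappa)\ge(1-\kappa/T)^2(1-\sqrt{2c})\,G(\kappa).\tag{6}$$
Both comparisons with $U$ now follow from (2).

*The order of $W(k)$.* Let $H=(T-k)\min\{1,\sqrt c,Tc/k\}$. At a point of $K$ with positive objective, (5) gives $T\Delta>ky\ge k\Delta^2/(2c)$. Hence $\Delta\le\min\{1,\sqrt{c/2},2Tc/k\}$. The objective is at most $(T-k)\Delta$, so $W(k)\le2H$.

If $c\ge1/8$ or $k\ge T/2$, the point $(0,1-e^{-c})$ gives $W(k)=\Omega(H)$. Otherwise, (6) gives $W(k)\ge G(k)/8=\Omega(H)$.

*The noise term.* Let $\varepsilon>0$ and $E=T\min\{\varepsilon,\sqrt{\varepsilon c}\}$. Clearly $V\ge W(k)$. The point with $y=\varepsilon/2$ and $\Delta=E/(2T)$ lies in $K$, because $\mathrm{kl}(x,y)\le\Delta^2/(y(1-y))\le c$. Thus $V\ge E/2$.

For the upper bound, let $\kappa_0=T\sqrt{c/\varepsilon}$. If $k\le\kappa_0$, then $V\le W(k)+\varepsilon k\le W(k)+E$. Otherwise $c<\varepsilon$, and $V\le G(\kappa_0)+\varepsilon\kappa_0\le\frac32E$. Hence $V=\Theta(H+E)$. ∎

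## 4 Lower Bounds

Fix $(x,y)\in K$ with $x<y$, a scale $\theta\in(0,1)$, and an integer $N\ge2$. The last $N$ actions are *contenders*. One of them, $I$, is chosen uniformly before the game. Given $I$, the contenders' losses are independent Bernoulli variables, with mean $\theta x$ for $I$ and $\theta y$ for the others. We use three versions of this instance. In each, the rounds are i.i.d. given $I$.

- **(a) Decoys.** There are $D=n-N\ge2$ other actions, called decoys, and $\theta\le(D-1)/(n-1)$. In each round, one uniformly random decoy has loss $0$ and the other decoys have loss $1$.
- **(b) Two actions.** Here $n=N=2$ and $\varepsilon=0$.
- **(c) Three actions.** Here $n=3$, $N=2$ and $\theta\le1/2$. With probability $1/2$ the round is *live*: action $1$ has loss $0$ and the contenders behave as above. Otherwise the loss vector is $(1,0,0)$.

Let $\pi$ be the largest probability of guessing $I$ from $m$ independent samples of the contenders' Bernoulli vector. Define
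$$A(x,y)=f(y)-f(x),\qquad B(x)=Tx-f(x)=k(x-\varepsilon)_+,$$
so that $f(y)-Tx=A(x,y)-B(x)$.

**Lemma 4.1.** *In cases (a) and (b), $R^*\ge\theta\big((1-\pi)A(x,y)-B(x)\big)$. In case (c), the same holds with an additional factor $1/2$.*

*Proof.* Fix a learner. Let $\mathcal H_t$ consist of its random seed and everything it has seen before round $t$. Then $M_t=\max_i\mathbb P(I=i\mid\mathcal H_t)$ is a submartingale. Put $M=M_{T+1}$.

The decision to observe round $t$ is $\mathcal H_t$-measurable. An oracle answer is a randomized function of the losses in an observed round. So the whole history can be simulated from $m$ contender samples and independent randomness, which gives $\mathbb EM\le\pi$.

Let $(a_t,b_t)=(\min\{y,\varepsilon\},\min\{x,\varepsilon\})$ in queried rounds, and $(a_t,b_t)=(y,x)$ otherwise. These variables are $\mathcal H_t$-measurable, and $a_t\ge b_t$. We claim that, in cases (a) and (b),
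$$\mathbb E[\ell_t(i_t)\mid\mathcal H_t]\ge\theta\big((1-M_t)a_t+M_tb_t\big).\tag{7}$$
Without a query, each contender has conditional mean at least $\theta((1-M_t)y+M_tx)$, and each decoy has mean $1-1/D\ge\theta$. With a query in case (b), the right side of (7) is zero.

With a query in case (a), $i_t^*$ is the decoy with loss zero. Thus $J_t$ is independent of $I$, the contenders' losses and the past, and the bound for contenders is unchanged. By Bayes' rule, any given decoy has loss $1$ with conditional probability at least
$$\frac{(D-1)\varepsilon/(n-1)}{1-\varepsilon+(D-1)\varepsilon/(n-1)}\ge\theta\varepsilon\ge\theta a_t.$$
This proves (7).

Since $M_t\le\mathbb E[M\mid\mathcal H_t]$, we may replace $M_t$ by $M$ after taking expectations in (7). On every path, $\sum_ta_t\ge f(y)$ and $\sum_tb_t\ge f(x)$. The learner's expected loss is therefore at least
$$\theta\,\mathbb E[(1-M)f(y)+Mf(x)]\ge\theta\big(f(y)-\pi A(x,y)\big).$$
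Subtracting the expected loss $\theta Tx$ of action $I$ gives the lemma in cases (a) and (b).

In case (c), let $w$ be the probability that the round is live, given what the learner knows when it acts. Without a query, $w=1/2$. With a query, Bayes' rule gives $1-w\ge w\varepsilon/2$. So action $1$ has conditional mean $1-w\ge w\theta a_t$, while the contenders' means are multiplied by $w$. Since $\mathbb E[w\mid\mathcal H_t]=1/2$, inequality (7) holds with a factor $1/2$. The expected loss of $I$ is also halved. ∎

The next lemma bounds the probability of finding $I$.

**Lemma 4.2.** *For every $s>0$,*
$$\ln\pi\le s\Big(\theta(1-\theta)^{-s}\ln n-\frac{\ln N}{1+s}\Big).$$

*Proof.* Let $\mathbb E_0$ denote expectation when all contenders have mean $\theta y$. Let $r$ be the likelihood ratio of $\mathrm{Ber}(\theta x)$ to $\mathrm{Ber}(\theta y)$, and let $\Lambda_i$ be the product of these ratios over the $m$ samples of contender $i$. Then
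$$\pi=\frac1N\mathbb E_0\max_i\Lambda_i\le\frac1N\Big(N\,(\mathbb E_0r^{1+s})^m\Big)^{1/(1+s)}.$$
We have $0\le r\le\rho:=1/(1-\theta)$. On this interval,
$$r^{1+s}-1-(1+s)(r-1)\le s(1+s)\rho^s(r\ln r-r+1).$$
Indeed, both sides and their first derivatives vanish at $r=1$, and their second derivatives are ordered in the same way.

By convexity, $\mathrm{kl}(\theta x,\theta y)\le\theta c$. Taking expectations therefore gives $\mathbb E_0r^{1+s}\le\exp(s(1+s)\rho^s\theta c)$. Substitute this above and use $mc=\ln n$. ∎

It remains to control the cancellation between $A$ and $B$.

**Lemma 4.3.** *For $\lambda\in(0,1]$, let $x_\lambda=\lambda^2x$ and $y_\lambda=\lambda^2x+\lambda(y-x)$. Then*
$$(x_\lambda,y_\lambda)\in K,\qquad A(x_\lambda,y_\lambda)\ge\lambda A(x,y),\qquad B(x_\lambda)\le\lambda^2B(x).$$
*If $(x,y)$ attains $V$, then $A(x,y)\le3V$.*

*Proof.* A change of variable in (3) gives
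$$\mathrm{kl}(x_\lambda,y_\lambda)=\int_0^{y-x}\frac{s\,ds}{(x+s/\lambda)(1-\lambda^2x-\lambda s)}\le\mathrm{kl}(x,y).$$
The bound on $A$ holds because $f$ is concave, $x_\lambda\le x$ and $y_\lambda\le y$. The bound on $B$ follows from its formula. At a maximizer, $\lambda=1/2$ gives $A-B\ge A/2-B/4$. Hence $B\le2A/3$ and $V=A-B\ge A/3$. ∎

**Theorem 4.4.** *There are absolute constants $n_0$ and $c_0>0$ such that, for all $T,k,m,\varepsilon$:*

- *if $n\ge n_0$, then $R^*\ge\big(1-8\ln\ln n/\sqrt{\ln n}\big)V$;*
- *if $n\ge3$ or $\varepsilon=0$, then $R^*\ge c_0V$.*

*Proof.* The all-zero sequence shows that $R^*\ge0$, so assume $V>0$. Let $(x,y)$ attain $V$. Then $x<y$, because $f(y)\le Ty$.

For the first claim, use instance (a) with
$$\gamma=\frac{2\ln\ln n}{\sqrt{\ln n}},\qquad\theta=1-\gamma,\qquad N=\lfloor\gamma(n-1)\rfloor,\qquad s=\frac{\gamma}{4\ln(1/\gamma)}.$$
This is allowed, since $(D-1)/(n-1)=1-N/(n-1)\ge\theta$. For $n$ above an absolute constant, we have $\gamma\le1/4$, $N\ge\gamma^2n\ge2$ and $\ln(1/\gamma)\le\frac12\ln\ln n$.

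Then $\theta(1-\theta)^{-s}\le e^{-3\gamma/4}$ and $1/(1+s)\ge e^{-\gamma/4}$. These two exponentials differ by at least $\gamma/4$. Lemma 4.2 gives
$$\ln\pi\le2s\ln\frac1\gamma-\frac{s\gamma}{4}\ln n=\frac\gamma2-\frac{\gamma^2\ln n}{16\ln(1/\gamma)}\le\frac\gamma2-\frac12\ln\ln n.$$
Thus $\pi\le\gamma$. By Lemmas 4.1 and 4.3,
$$R^*\ge(1-\gamma)\big(V-\gamma A(x,y)\big)\ge(1-4\gamma)V.$$

For the second claim, take $N=2$, $\theta=1/(20\ln n)$ and the point $(x_{1/4},y_{1/4})$. Use instance (b) if $n=2$, instance (c) if $n=3$, and instance (a) if $n\ge4$. Lemma 4.2 with $s=1$ gives
$$\ln\pi\le\frac1{20(1-\theta)}-\frac{\ln2}2<\ln\frac34.$$
By Lemmas 4.1 and 4.3,
$$R^*\ge\frac\theta2\Big(\frac{A(x,y)}{16}-\frac{B(x)}{16}\Big)=\frac{V}{640\ln n}.$$
This covers bounded $n$, and the first claim covers large $n$. ∎

For two actions, the leading constant is smaller than the one in $V$, and we can also determine it.

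**Theorem 4.5.** *Let $n=2$, $m=T$, $\varepsilon=0$ and $k\ge1$. Then $R^*\le T/(8k)$. If $k/\sqrt T\to\infty$ and $k/T\to0$, then $R^*=(1+o(1))\,T/(8k)$.*

*Proof.* Let $q=k/T$. The case $q=1$ is trivial, so assume $q<1$.

*Upper bound.* Put $\phi(d)=\frac1{8q}+\frac{qd^2}2$ for $|d|\le\frac1{2q}$, and $\phi(d)=|d|/2$ otherwise. The potential
$$\Phi(L)=\phi(L_1-L_2)-\tfrac12(L_1+L_2)$$
is convex, nonincreasing in each coordinate, and at least $-\min_iL_i$.

In round $t$, let $L=\sum_{s<t}z_s$ and $w_i=\Phi(L)-\Phi(L+e_i)\ge0$. Since $\phi'$ is $q$-Lipschitz, $w_1+w_2\ge1-q$. Follow the oracle on a uniform $k$-subset of rounds. In the other rounds, play $i$ with probability $w_i/(w_1+w_2)$.

Each $z_t$ has the form $ae_i$ with $a\in[0,1]$. By convexity,
$$\mathbb Ez_t(i_t)\le aw_i\le\Phi(L)-\Phi(L+z_t).$$
Summing over $t$ bounds the regret by $\Phi(0)=1/(8q)$.

*Lower bound.* Fix a learner and $\gamma\in(0,1)$. Let $q'=q/(1-\gamma)$ and $d=\lceil1/(2q')\rceil$. We build a random loss sequence round by round. Let $q_t$ be the probability, over the learner's seed, that it queries round $t$ after the losses built so far.

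Call round $t$ *active* if $q_t\le q'$ and the two cumulative losses differ by less than $d$. An active round has losses $(1,0)$ or $(0,1)$ with equal probability. Every other round has losses $(0,0)$. The sequence is independent of the seed, so the adversary is oblivious.

Let $\tau$ count the active rounds, and let $X$ be the final difference of the cumulative losses. Then $\mathbb E\tau=\mathbb EX^2\le d^2$. On every sequence $\sum_tq_t\le k$, so at least $\gamma T$ rounds have $q_t\le q'$. Hence
$$\mathbb P(|X|<d)\le\mathbb P(\tau\ge\gamma T)\le\frac{d^2}{\gamma T}=o(1).$$
The learner's expected loss is at least $(1-q')\mathbb E\tau/2$, and the best action loses $(\tau-|X|)/2$. The expected regret is therefore at least
$$\tfrac12\big(\mathbb E|X|-q'd^2\big)=\frac{1-o(1)}{8q'}.$$
Finally, let $\gamma\to0$. ∎

## 5 Best-Action Queries with Feedback Graphs

We now replace the observation budget by a known directed graph on $[n]$. Playing $a$ reveals the losses of its out-neighbours $\Gamma(a)$, which need not include $a$. The learner has $k$ perfect queries, and a query reveals only $i_t^*$.

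The *type* of a pair of distinct actions $\{i,j\}$ is the first row below whose condition holds. The type of the graph is the largest type among its pairs.

| Type | Condition | Rate $r$ | Example of a graph |
|---|---|---|---|
| 1 | $\{i,j\}\subseteq\Gamma(i)$ or $\{i,j\}\subseteq\Gamma(j)$ | $\min\{\sqrt T,T/k\}$ | $\Gamma(a)=\{1,\dots,a\}$ |
| 2 | $\{i,j\}\subseteq\Gamma(i)\cup\Gamma(j)$ | $\sqrt T$ | bandits; the loopless clique |
| 3 | $\{i,j\}\subseteq\Gamma(a)$ for some $a$ | $\min\{T^{2/3},T/\sqrt k\}$ | one fully revealing action and two blind ones |
| 4 | $\{i,j\}\subseteq\bigcup_a\Gamma(a)$ | $T^{2/3}$ | the directed triangle |
| 5 | none of the above | $T$ | no edges |

**Theorem 5.1.** *For every graph and $1\le k\le T/2048$, the minimax regret is $\Omega(r)$ and $O_n(r\ln T)$, where $r$ is the rate of the graph's type.*

Types 1–2 are the strongly observable graphs of Alon et al. [1], and types 3–4 are the weakly observable ones. Without queries, they prove regret $O_n(\sqrt T\ln T)$ and $O_n(T^{2/3})$ for these two classes. The upper bound for type 5 is trivial. The lower bound for type 1 follows from the full feedback case of (1). We prove the remaining bounds.

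### 5.1 Types 1 and 3: The Rates $T/k$ and $T/\sqrt k$

We use the standard guarantee for log-barrier mirror descent (see, e.g., [16]). Let $\mathcal D(u,p)=\sum_i(u_i/p_i-1-\ln(u_i/p_i))$.

**Fact 5.2.** *Let $p_1$ be uniform, and let $p_{t+1}$ minimize $\eta\langle p,v_t\rangle+\mathcal D(p,p_t)$ over the simplex. If $\eta p_t(i)|v_t(i)|\le1/2$ for all $t$ and $i$, then every positive distribution $u$ satisfies*
$$\sum_t\langle p_t-u,v_t\rangle\le\frac{\mathcal D(u,p_1)}\eta+\eta\sum_{t,i}p_t(i)^2v_t(i)^2.$$

**Lemma 5.3.** *The minimax regret is $O(n^2T\ln T/k)$ for graphs of type 1, and $O(n^3T\ln T/\sqrt k)$ for graphs of type 3.*

*Proof.* For type 1, set $(\gamma,\beta,\chi)=(0,4,0)$. For type 3, set $\gamma=1/(2\sqrt k)$, $\beta=2n/\gamma$ and $\chi=1$. Let $q=k/(2T)$ and $\eta=q/(2n\beta)$. We first ignore the query budget.

In each round, with probability $q$, query and play $i_t^*$. Otherwise play $a$ with probability $(1-\gamma)p_t(a)+\gamma/n$. The probability $P_t(a)$ of an unqueried play of $a$ is at least $\max\{p_t(a)/4,\gamma/(2n)\}$. Let $w_t(a)$ be the indicator of this event divided by $P_t(a)$.

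For each ordered pair $i\ne j$, fix actions $a,b$ with $i\in\Gamma(a)$ and $j\in\Gamma(b)$. Choose $a=b\in\{i,j\}$ for a pair of type 1, $a,b\in\{i,j\}$ for type 2, and $a=b$ for type 3. Update $p_t$ as in Fact 5.2, using
$$\hat d_{ij}=w_t(a)\ell_t(i)-w_t(b)\ell_t(j),\qquad v_t(i)=\sum_{j\ne i}p_t(j)\hat d_{ij}.$$
Write $\mathbb E_t$ for expectation given the past. Then $\mathbb E_tv_t(i)=z_t(i)-\langle p_t,z_t\rangle$.

Put $Y_{ij}=p_t(i)p_t(j)\hat d_{ij}$. The bounds on $P_t$ give $|Y_{ij}|\le\beta$ for all pairs, and $|Y_{ij}|\le4$ for pairs of type 2. In particular, $\eta p_t(i)|v_t(i)|\le\eta n\beta\le1/2$. For pairs of types 1 and 3 we have $a=b$, so
$$\mathbb E_tY_{ij}^2=\frac{p_t(i)^2p_t(j)^2(z_t(i)-z_t(j))^2}{P_t(a)}\le\beta\,p_t(i)p_t(j)\big(z_t(i)+z_t(j)\big).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_t\sum_ip_t(i)^2v_t(i)^2\le2n\beta\langle p_t,z_t\rangle+16\chi n^3.$$
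We also have $\mathbb E_tz_t(i_t)\le(1-q)\langle p_t,z_t\rangle+\gamma$.

Apply Fact 5.2 with $u=(1-1/T)e_i+\mathbf 1/(nT)$, for which $\mathcal D(u,p_1)\le n\ln T$. The regret against $i$ is at most
$$1+\gamma T+\frac{n\ln T}{\eta}+16\chi\eta n^3T+(2n\beta\eta-q)\sum_t\mathbb E\langle p_t,z_t\rangle.$$
The last coefficient is zero, and the other terms have the claimed order.

The number of queries is binomial with mean $k/2$, so it exceeds $k$ with probability at most $e^{-k/6}$. If a further query is requested, play arbitrarily from then on. This adds at most $Te^{-k/6}\le6T/k$ to the regret. ∎

### 5.2 Types 2 to 5: Matching Lower Bounds

**Lemma 5.4.** *For graphs of types 2 to 5 and $1\le k\le T/2048$, the minimax regret is at least $2^{-15}r$.*

*Proof.* Take a pair $\{i,j\}$ of the largest type. In types 3–5, name its members so that $i\notin\Gamma(i)\cup\Gamma(j)$. In type 5, choose $i$ so that no action reveals it. Set
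$$\Delta=\frac r{32T},\qquad\mu=\min\Big\{\frac18,\frac{T\Delta}{512k}\Big\}\ge4\Delta.$$
Under $\mathbb P^\pm$, draw two bits independently in each round according to
$$(X,Y)=\begin{cases}(0,1)&\text{with probability }\mu,\\(1,0)&\text{with probability }\mu\pm2\Delta,\\(0,0)&\text{with probability }\frac12-\mu\mp2\Delta,\\(1,1)&\text{with probability }\frac12-\mu.\end{cases}$$
Let $\ell_t(i)=(X+\Delta)/2$ and $\ell_t(j)=Y/2$, and give all other actions loss $1$. Then $i_t^*=i$ on the outcome $(0,1)$, and $i_t^*=j$ otherwise.

*Regret.* The action with the best mean is $j$ under $\mathbb P^+$ and $i$ under $\mathbb P^-$. In both cases the gap is at least $\Delta/2$, and the best mean exceeds $\mathbb E\ell_t(i_t^*)$ by at most $\mu/2$. Playing outside $\{i,j\}$ always costs at least $1/2$ more than playing $j$.

Let $N^+$ and $N^-$ count the unqueried plays of $i$ and $j$, respectively. Let $N^0$ count all plays outside $\{i,j\}$. The expected regrets satisfy
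$$R^\pm\ge\tfrac12\mathbb E^\pm N^0+\tfrac\Delta2\mathbb E^\pm N^\pm-\tfrac{k\mu}2,\qquad\text{and}\qquad N^0+N^++N^-\ge T/2.\tag{8}$$

*Information.* Let $\mathrm{KL}_a$ be the divergence between the laws under $\mathbb P^+$ and $\mathbb P^-$ of $i_t^*$ together with the losses revealed by $a$. The two instances differ by moving mass $4\Delta$ between $(1,0)$ and $(0,0)$. Bounding relative entropy by the chi-squared divergence gives three cases.

- If $i\notin\Gamma(a)$, these two outcomes look the same, so $\mathrm{KL}_a=0$.
- If $i\in\Gamma(a)$ and $j\notin\Gamma(a)$, then $(1,0)$ and $(1,1)$ look the same. Both affected observations have probability at least $1/4$, so $\mathrm{KL}_a\le128\Delta^2$.
- In every case, both affected observations have probability at least $\mu/2$, so $\mathrm{KL}_a\le128\Delta^2/\mu$.

Now apply the chain rule to the learner's transcript. An unqueried play of $a$ contributes at most $\mathrm{KL}_a$. In a queried round, the answer has the same law under both measures. The answer $i$ determines all losses. After the answer $j$, a play of $a$ contributes $\mathrm{KL}_a/(1-\mu)\le2\,\mathrm{KL}_a$.

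Plays of $i$ and $j$ therefore contribute at most $256T\Delta^2\le1$ in type 2, and nothing in types 3–5. So the divergence between the transcripts is at most
$$1+256\,h\Delta^2\,\mathbb E^+N^0,$$
where $h=1/\mu$ in types 2 and 3, $h=1$ in type 4, and $h=0$ in type 5.

In each type, $hT\Delta^3\le1$. This is immediate in types 4 and 5. In type 2, $T\Delta^3/\mu\le T\Delta^2/4\le1$. In type 3, $T\Delta^3/\mu=\max\{8T\Delta^3,512k\Delta^2\}\le1$.

*Conclusion.* If $\mathbb E^+N^0\ge T\Delta/256$, then (8) gives $R^+\ge T\Delta/512-k\mu/2$. Otherwise the divergence is at most $2$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $\mathcal E$. Applying it to $\{N^+\ge T/4\}$ and using (8), we get
$$R^++R^-\ge\frac{T\Delta}{16e^2}-k\mu.$$
In either case,
$$\max\{R^+,R^-\}\ge\frac{T\Delta}{512}-\frac{k\mu}2\ge\frac{T\Delta}{1024}=2^{-15}r.\qquad∎$$

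This completes the proof of Theorem 5.1.

## 6 Conclusions

A two-variable optimization problem gives the minimax regret with best-action queries, to first order as $n\to\infty$, for every query budget, observation budget and noise level. The rate $T/k$ survives a large reduction in feedback, provided that each pair of actions is revealed by one of its members. With three or more actions, it does not survive constant oracle noise.

The leading constant for each fixed $n\ge3$ remains open, as does the cost of not knowing $\varepsilon$. For feedback graphs, we have not optimized the logarithmic factor or the dependence on the graph. It would also be interesting to extend the five classes to general partial monitoring.
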